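\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\J}{\mathrm{J}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}

\title{Efficient prediction in $\LL^2$-differentiable families:\\
a proof by an integrating factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{onzon2013} showed that, in an $\LL^2$-differentiable model, an unbiased
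predictor can attain the Cram\'er--Rao bound everywhere only if the
distributions have an extended exponential form. A short, self-contained proof
of this theorem is given. It applies one product rule twice: first to the
prediction error, which identifies the score, and then to an integrating factor,
which identifies the likelihood ratio. The proof needs no topology on the sample
space, and two of the original moment conditions are dropped.
\end{abstract}

\section{Introduction}

In the prediction framework of \citet{yatracos1992}, one observes $X$ in a model
$(\mathcal X,\mathcal B,\PP_\theta,\theta\in\Theta)$ and uses a statistic $p(X)$
to approximate a quantity $g(X,\theta)\in\R^k$. Typically $g(X,\theta)$ is the
conditional mean of an unobserved variable given $X$; point estimation is the
case where $g$ depends on $\theta$ alone. Throughout, $\Theta\subset\R^d$ is
open, $p$ and each $g(\cdot,\theta)$ are measurable, a prime denotes
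transposition, $v^{\times2}=vv'$, and $\J_\theta$ denotes the Jacobian matrix.
The predictor is \emph{unbiased} if $\E_\theta(p(X)-g(X,\theta))=0$ for all
$\theta$. Its quadratic error of prediction (QEP) is
\[
R(\theta)=\E_\theta\big(p(X)-g(X,\theta)\big)^{\times2}.
\]

For unbiased predictors in a model with Fisher information $I(\theta)$, the
Cram\'er--Rao inequality takes the form
\[
R(\theta)\geqslant G(\theta)I(\theta)^{-1}G(\theta)',
\qquad G(\theta)=\E_\theta\J_\theta g(X,\theta).
\]
See \citet{yatracos1992} and \citet{bosq2007} for models with pointwise
differentiable densities, and \citet{miyata2001} and \citet{onzon2013} for
$\LL^2$-differentiable models.

In estimation, equality for all $\theta$ forces the family to be exponential,
under regularity conditions given by \citet{wijsman1973}, \citet{fabian1977} and
\citet{mullerfunk1989}. In prediction it forces
\[
\frac{d\PP_\theta}{d\PP_{\theta_0}}(x)=\exp\big(A(\theta)'p(x)-B(x,\theta)\big),
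\qquad \nabla_\theta B(x,\theta)=(\J_\theta A(\theta))'g(x,\theta).
\]
This is due to \citet{bosq2007} and \citet{onzon2011} when the densities are
pointwise differentiable. Our subject is the $\LL^2$-differentiable version,
Theorem~3.1 of \citet{onzon2013}. Its difficulty is that the score is only a
limit in quadratic mean, so there is no given log-density whose derivative can
be integrated at a fixed $x$. Onzon, following \citet{mullerfunk1989}, cuts the
sample space into cells on which the score is nearly constant in $x$, follows
the probability of each cell along a path, and lets the mesh tend to zero. We
know of no other proof under his hypotheses.

We replace this approximation by an exact identity. If $S_t$ is the score along
a segment $(\theta_t)$ and $f_t=\one_D\exp(-\int_0^tS_s\,ds)$, where $D$ is an
event on which the scores are bounded, then
\[
\frac{d}{dt}\,\E_{\theta_t}f_t=\E_{\theta_t}\big(\partial_tf_t+S_tf_t\big)=0 .
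\]
Comparing the two ends of the segment gives the likelihood ratio. The first
equality is a product rule, and the same rule proves the Cram\'er--Rao
inequality. Testing a linear equation against a solution of its adjoint is a
classical device. For its use with measure-valued equations see
\citet[Section~8.1]{ambrosio2005}, and for equations with a growth term see
\citet{maniglia2007}. Our contribution is to observe that it settles the
attainment problem directly.

Section~\ref{sec:CR} proves the product rule and the inequality, and
Section~\ref{sec:eff} proves the theorem. The appendices contain the definition
of $\LL^2$-differentiability and one elementary convergence lemma. The proofs
use only basic calculus and integration theory, and do not depend on the
remarks.

\section{A product rule and the Cram\'er--Rao inequality for prediction}
\label{sec:CR}

We write $\dot L_\theta$ for the $\LL^2$-derivative, or score
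(Definition~\ref{def:L2}). When $f_t$ does not depend on $t$, the next lemma is
classical, as is the factorization of the likelihood ratio in its proof; see
\citet[Section~I.7]{ibragimov1981} and \citet[Proposition~1.111]{liese2008}.
Proposition~2.1 of \citet{onzon2013} is a rule of the same kind under other
conditions.

\begin{lemma}\label{lem:product}
Let the family be $\LL^2$-differentiable at $\theta$, and let $a\in\R^d$. Let
$f_t$ be real measurable functions, indexed by an interval that contains $0$,
possibly as an endpoint. Suppose that $q_t=(f_t-f_0)/t\to q$, $\PP_\theta$-a.s.,
as $t\to0$, and that
\[
\sup_t\E_{\theta+ta}f_t^2<\infty,\qquad \sup_{t\neq0}\E_\theta q_t^2<\infty .
\]
Then
\[
\frac{d}{dt}\,\E_{\theta+ta}f_t\,\Big|_{t=0}
=\E_\theta\big(q+f_0\,a'\dot L_\theta\big).
\]
\end{lemma}

\begin{proof}
For small $t$, put $Z_t=(d\PP_{\theta+ta}/d\PP_\theta)^{1/2}$. Then
\[
\frac{\E_{\theta+ta}f_t-\E_\theta f_0}{t}
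=\E_\theta q_t+\E_\theta\Big[\frac{Z_t-1}{t}\cdot(Z_t+1)f_t\Big].
\]
In $\LL^2(\PP_\theta)$ we have $(Z_t-1)/t\to a'\dot L_\theta/2$, $Z_t\to1$ and
$f_t\to f_0$. So $(Z_t+1)f_t\to2f_0$ in probability, and this factor is bounded
in $\LL^2(\PP_\theta)$ because $\E_\theta(Z_tf_t)^2=\E_{\theta+ta}f_t^2$. Apply
Lemma~\ref{lem:conv} to each of the two terms, with $U_t=1$ in the first.
\end{proof}

\begin{assumption}\label{ass}
The point $\theta_0\in\Theta$ has an open neighbourhood $U\subset\Theta$ for
which the following hold.
\begin{enumerate}
\item\label{a:L2} The family is $\LL^2$-differentiable at $\theta_0$, and
$I(\theta_0)$ is invertible.
\item\label{a:lip} For each $x$, the map $g(x,\cdot)$ is locally Lipschitz on
$U$, with constants that may depend on $x$.
\item\label{a:J} For each $\theta\in U$, the map $g(X,\cdot)$ is
$\PP_{\theta_0}$-a.s.\ differentiable at $\theta$, and
\[
K=\sup_{\theta\in U}\E_{\theta_0}\|\J_\theta g(X,\theta)\|^2<\infty .
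\]
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:CR}
Under Assumption~\ref{ass}, let $p(X)$ be an unbiased predictor of $g(X,\theta)$
whose QEP is bounded near $\theta_0$. Then
\begin{equation}\label{eq:CR}
R(\theta_0)\geqslant G(\theta_0)I(\theta_0)^{-1}G(\theta_0)',
\end{equation}
with equality if and only if
$p(X)-g(X,\theta_0)=G(\theta_0)I(\theta_0)^{-1}\dot L_{\theta_0}$,
$\PP_{\theta_0}$-a.s.
\end{theorem}

\begin{proof}
Write $T=p-g(\cdot,\theta_0)$, and write $R,G,I,\dot L$ for the values at
$\theta_0$. Fix a unit vector $a$ and, for small $t$, let $f_t$ be a coordinate
of $p-g(\cdot,\theta_0+ta)$. It is continuous in $t$ and measurable in $x$, hence
jointly measurable, and so is $\dot f_t=\limsup_n n(f_{t+1/n}-f_t)$. A Lipschitz
function is the integral of its derivative, so Jensen's inequality and Tonelli's
theorem give
\[
\E_{\theta_0}\Big(\frac{f_t-f_0}{t}\Big)^2
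=\E_{\theta_0}\Big(\int_0^1\dot f_{st}\,ds\Big)^2
\leqslant\int_0^1\E_{\theta_0}\dot f_{st}^{\,2}\,ds\leqslant K .
\]
Also $\E_{\theta_0+ta}f_t^2$ is bounded, being a diagonal entry of the QEP. Thus
Lemma~\ref{lem:product} applies. Since $\E_{\theta_0+ta}f_t=0$ for all $t$, it
gives $0=-Ga+\E_{\theta_0}(T\dot L')a$, coordinate by coordinate. Therefore
$\E_{\theta_0}(T\dot L')=G$, and expanding the square yields
\[
\E_{\theta_0}\big(T-GI^{-1}\dot L\big)^{\times2}=R-GI^{-1}G' .
\]
The left side is positive semidefinite, and it vanishes exactly when
$T=GI^{-1}\dot L$ a.s.
\end{proof}

\begin{remark}\label{rem:CR}
The identity $\E_{\theta_0}(T\dot L')=G$ is familiar from the theory of
estimating functions \citep{godambe1960}. Theorem~2.1 of \citet{onzon2013} states
\eqref{eq:CR} without the Lipschitz condition and without the bound on the QEP.
Both follow from the hypotheses of his theorem on efficient prediction, so they
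cost nothing below. For the inequality alone, neither can simply be omitted: the
following examples satisfy his Assumption~2.1 at $\theta_0=0$.

(a) Let $X\sim N(\theta,1)$, $p(x)=x$ and $g(x,\theta)=\theta+c\sign(x-\theta)$.
The predictor is unbiased, $G=I=1$, and $R=1-2c\sqrt{2/\pi}+c^2$. This is less
than $1$ for small $c>0$.

(b) For $|\theta|<1/2$, let $X_1\sim N(\theta,4)$. Independently, let $X_2$ be
uniform between $0$ and $\theta^5$ with probability $|\theta|^3$, and uniform on
$(-1,1)$ otherwise. As $|\theta|^3=o(\theta^2)$, the variable $X_2$ has score
zero at $0$, and $I(0)=1/4$. The predictor $p=0$ is unbiased for
$g(x,\theta)=5\theta/3-\sign(x_2)|x_2|^{-2/5}$, yet $R(0)=5$ while
$G(0)^2/I(0)=100/9$.
\end{remark}

\section{Efficient prediction}\label{sec:eff}

Call an unbiased predictor \emph{efficient} if
$R(\theta)=G(\theta)I(\theta)^{-1}G(\theta)'$ for every $\theta\in\Theta$.

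\begin{theorem}\label{thm:main}
Let $k=d$, let $\Theta\subset\R^d$ be open and connected, and let
Assumption~\ref{ass} hold at every point of $\Theta$. Assume further that:
\begin{enumerate}
\item\label{c:eff} $p(X)$ is an unbiased efficient predictor of $g(X,\theta)$;
\item\label{c:inv} $G(\theta)$ is invertible for every $\theta$;
\item\label{c:A} $A:\Theta\to\R^d$ is differentiable and
$(\J_\theta A(\theta))'=I(\theta)G(\theta)^{-1}$ for every $\theta$;
\item\label{c:cont} $I$ and $G$ are continuous.
\end{enumerate}
Fix $\theta_0\in\Theta$. Then the $\PP_\theta$ are mutually equivalent, and there
are a null set $N$ and a function $B:\mathcal X\times\Theta\to\R$, measurable in
$x$ and continuously differentiable in $\theta$, such that for every
$\theta\in\Theta$,
\begin{align}
\frac{d\PP_\theta}{d\PP_{\theta_0}}(x)
&=\exp\big(A(\theta)'p(x)-B(x,\theta)\big)
&&\text{for $\PP_{\theta_0}$-almost all $x$,}\label{eq:form}\\
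\nabla_\theta B(x,\theta)&=(\J_\theta A(\theta))'g(x,\theta)
&&\text{for all $x\notin N$.}\label{eq:grad}
\end{align}
\end{theorem}

\begin{proof}
\emph{The score.} The QEP equals $GI^{-1}G'$, which is continuous and hence
locally bounded. By the equality case of Theorem~\ref{thm:CR},
\[
V(x,\theta)=(\J_\theta A(\theta))'\big(p(x)-g(x,\theta)\big)
\]
is a version of $\dot L_\theta(x)$ for every $\theta$. It is continuous in
$\theta$ for every $x$.

\medskip
\emph{The likelihood ratio.} Take a segment $\theta+ta$, $0\leqslant t\leqslant1$,
in $\Theta$, and put $S_t=a'V(\cdot,\theta+ta)$. For $D\in\mathcal B$ and
$n\geqslant1$, define
\[
D_n=D\cap\Big\{\max_{0\leqslant t\leqslant1}|S_t|\leqslant n\Big\},
\qquad f_t=\one_{D_n}\exp\Big(-\int_0^tS_s\,ds\Big).
\]
Since $S_t$ is continuous in $t$, these are measurable and $D_n\uparrow D$. We
have $0\leqslant f_t\leqslant e^n$, and $\partial_tf_t=-S_tf_t$ is bounded by
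$ne^n$. So Lemma~\ref{lem:product} applies at every point of the segment, and
\[
\frac{d}{dt}\,\E_{\theta+ta}f_t=\E_{\theta+ta}(-S_tf_t+f_tS_t)=0 .
\]
Hence $\E_\theta f_0=\E_{\theta+a}f_1$. As $n\to\infty$, monotone convergence
turns this into
\[
\PP_\theta(D)=\int_D\exp\Big(-\int_0^1S_s\,ds\Big)\,d\PP_{\theta+a},
\qquad D\in\mathcal B .
\]
The integrand is positive, so the two measures are equivalent and
$d\PP_{\theta+a}/d\PP_\theta=\exp\int_0^1S_s\,ds$. Any two points $\eta,\theta$
of $\Theta$ are joined by a polygonal path in $\Theta$. Thus all the
$\PP_\theta$ are equivalent and, multiplying over the segments of any such path
$\gamma$ from $\eta$ to $\theta$, we get
\begin{equation}\label{eq:path}
\frac{d\PP_\theta}{d\PP_\eta}(x)=\exp\int_\gamma V(x,\tau)'\,d\tau
\qquad\text{a.s.}
\end{equation}

\medskip
\emph{The function $B$.} By \eqref{eq:path}, the integral of $V(x,\cdot)$ around
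a given closed polygon vanishes a.s. Let $N$ be the union of the exceptional null
sets for the countably many closed polygons in $\Theta$ with rational vertices.
The integral is continuous in the vertices, so for $x\notin N$ it vanishes around
every closed polygon in $\Theta$. For such $x$, the integral
$\ell(x,\theta)=\int_\gamma V(x,\tau)'\,d\tau$ is therefore the same for all
polygonal paths $\gamma$ from $\theta_0$ to $\theta$. Appending a short segment
gives
\[
\ell(x,\theta+u)-\ell(x,\theta)=\int_0^1u'V(x,\theta+su)\,ds,
\]
so $\nabla_\theta\ell(x,\theta)=V(x,\theta)$. Put $\ell(x,\cdot)=0$ for $x\in N$,
and set $B(x,\theta)=A(\theta)'p(x)-\ell(x,\theta)$. Then \eqref{eq:form} is
\eqref{eq:path} with $\eta=\theta_0$, and \eqref{eq:grad} follows from the
definition of $V$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains Theorem~3.1 of \citet{onzon2013}. Our four
numbered conditions are his conditions 1, 2, 3 and 6. Items~\ref{a:L2}
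and~\ref{a:J} of Assumption~\ref{ass} follow from items 1--3 of his
Assumption~2.1. His condition~5 bounds $\J_\theta g$ on $C\times\tilde C$ for all
compact $C\subset\mathcal X$ and $\tilde C\subset\Theta$, and the choice
$C=\{x\}$ gives item~\ref{a:lip}. We do not use the uniformity of this bound in
$x$, the $\sigma$-compactness of $\mathcal X$, or his bounds on the second
moments of the likelihood ratios and of $p(X)$.

Here condition~5 is understood to include the existence of the Jacobian that it
bounds, as the mean value inequality in his proof requires. An exceptional set
that is null under every $\PP_\theta$ is harmless, since it can be removed from
$\mathcal X$. A bound only at the points where the Jacobian happens to exist
would make the statement false. Indeed, example~(a) of Remark~\ref{rem:CR} with
$c=2\sqrt{2/\pi}$ has $R=G=I=1$, but \eqref{eq:form} forces
$\partial_\theta B(X,\theta)=\theta\neq g(X,\theta)$ a.s.
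\end{remark}

\begin{remark}
The second step of the proof replaces five steps of the original argument: the
reduction to compact sets, the discretization of the path, the partition by the
values of $p$ and of $g$ at all grid points, the proof by contradiction that
cells keep positive probability, and the two-sided estimate of the approximation
error. The third step supplies a null set common to all paths, a point left
implicit there.

One could instead try to reduce $\partial_t\PP_{\theta+ta}=S_t\PP_{\theta+ta}$ to
a scalar differential equation for almost every $x$, as
\citet[Section~2.3]{mielke2025} does for absolutely continuous curves in the
Hellinger distance. That route first constructs a dominating measure and
densities that are absolutely continuous in $t$. The integrating factor needs
neither. Mielke also notes that the exponential formula fails for curves whose
support changes; here this is ruled out by $D_n\uparrow D$.
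\end{remark}

\begin{remark}
The converse holds too. Keep all hypotheses of Theorem~\ref{thm:main} except
condition~\ref{c:eff}, and suppose \eqref{eq:form} and \eqref{eq:grad}. Along
$t=1/n$, the quotient $(Z_t-1)/t$ in the proof of Lemma~\ref{lem:product} tends
to $a'V(\cdot,\theta)/2$ a.s.\ and to $a'\dot L_\theta/2$ in $\LL^2$. Hence
$p-g(\cdot,\theta)=G(\theta)I(\theta)^{-1}\dot L_\theta$ a.s. The lemma with
$f_t=1$ gives $\E_\theta\dot L_\theta=0$, so $p(X)$ is unbiased and efficient.
\end{remark}

\appendix

\section{$\LL^2$-differentiability}

We use the standard definition, as in \citet{liese2008}.

\begin{definition}\label{def:L2}
The family is \emph{$\LL^2$-differentiable} at $\theta$, with derivative
$\dot L_\theta\in\LL^2(\PP_\theta;\R^d)$, if $\PP_{\theta+u}\ll\PP_\theta$ for all
small $u$ and
\[
\E_\theta\bigg(\Big(\frac{d\PP_{\theta+u}}{d\PP_\theta}\Big)^{1/2}
-1-\frac12u'\dot L_\theta\bigg)^2=o(\|u\|^2),\qquad u\to0 .
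\]
Its \emph{Fisher information} is $I(\theta)=\E_\theta\dot L_\theta^{\times2}$.
\end{definition}

The remainder $o(\|u\|)$ in Definition~A.1 of \citet{onzon2013} is a misprint for
$o(\|u\|^2)$. It would not determine $\dot L_\theta$, and his Lemma~A.1 uses the
standard order.

\section{Convergence of expectations}

The following standard fact is the only convergence result needed in
Lemma~\ref{lem:product}. Here $\|\cdot\|_2$ is the $\LL^2$ norm on a fixed
probability space.

\begin{lemma}\label{lem:conv}
Suppose that, as $t\to0$, $U_t\to U$ in $\LL^2$ and $W_t\to W$ in probability,
with $\|W_t\|_2\leqslant C$. Then $\E(U_tW_t)\to\E(UW)$.
\end{lemma}

\begin{proof}
Fatou's lemma gives $\|W\|_2\leqslant C$. For $\varepsilon>0$, the
Cauchy--Schwarz inequality gives
\[
\E|U_tW_t-UW|\leqslant C\|U_t-U\|_2+\varepsilon\,\E|U|
+2C\big\|U\one_{\{|W_t-W|>\varepsilon\}}\big\|_2 .
\]
The first term tends to $0$. So does the last, because $U^2$ is integrable and
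the probability of the event tends to $0$. Now let $\varepsilon\to0$.
\end{proof}

\end{document}
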